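# When Softmax Removes Spurious Optima: A Temperature Threshold for Actor-Critic in Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic actor-critic methods follow the critic's action gradient and can settle on poor policies. Pan, Cai and Huang observed that a softmax backup over a small window around the actor helps, and suggested that it reduces the number of local optima. We prove a version of this claim and locate the temperature at which it begins to hold.

We consider smooth deterministic control-affine systems with a small time step $h$. The reward is bounded, Lipschitz, and smooth and concave in the action, but need not be concave in the state. The actor uses smooth local features of width $\ell$, with $h\ll\ell\ll1$. Updates use exact expectations and a window-averaged action gradient.

For a small window and a large enough inverse temperature $\beta$, the average return of the resulting softmax policies is globally near-optimal from every initialization, for any initial state density of bounded variation. Two candidate actions per backup suffice. When $\ell\gg\sqrt h$, the required $\beta$ has order $\ell^2/h$, and this order is optimal over the feature class. Below it, and in particular for plain target averaging, one fixed system has attracting equilibria with constant loss for suitable features of arbitrarily small width.

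## 1 Introduction

The deterministic policy gradient [1] underlies DDPG [2] and TD3 [3]. These methods replace maximization over a continuous action set by a gradient step on the critic. The critic in turn evaluates the current actor, so a poor actor and its own critic can hold each other in place.

Pan, Cai and Huang [4] proposed SD2 and SD3, whose targets apply the Boltzmann softmax to actions sampled near the actor. They attribute part of the improvement to a smoother optimization landscape, supporting this with a one-dimensional experiment. Their ablation also shows that averaging the same samples performs worse. Their value-iteration bound does not explain these findings, because it concerns softmax over the whole action space and involves no actor.

It is not evident that a local softmax can have a global effect. It never examines a distant action and need not be a contraction [5]. Moreover, critics of deterministic systems need not even be differentiable [6, 7].

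In this paper we show that it does have a global effect in the setting of Section 2: control-affine dynamics, action-concave rewards, a small time step and a locally parameterized actor.

First, we show that every bounded one-step critic is nearly concave in the action after integration over states. The defect is controlled by the critic's mean absolute deviation inside the window. The amount by which softmax exceeds the window average is bounded below in terms of the same deviation.

Second, we use this surplus to cancel the leading errors from non-concavity, parameter sharing and finite actor steps. This gives a global bound on the average return of the softmax policies produced by a single-loop actor-critic. We assume no controllability, process noise, gradient domination, realizability or convergence of the critic.

Finally, we show that softmax is responsible for the guarantee. For $\ell\gg\sqrt h$ it fails, for specially constructed features, whenever $\beta$ is below a small constant times $\ell^2/h$.

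## 2 Preliminaries

**Model.** States lie in $\mathbb R^n$, and the actor takes values in a compact convex set $M\subset\mathbb R^m$. For $a\in M+[-1,1]^m$, the next state is

$$F(s,a)=s+hf(s,a),\qquad f(s,a)=b(s)+B(s)a+h\,e(s,a).$$

The functions $b,B,e$ are $C^2$ and bounded together with their first two derivatives, uniformly in $h\le1$. The term $e$ allows integrators other than Euler's. The matrix $B$ may have any rank.

The reward is $hr(s,a)$ and the discount factor is $\gamma=1-\lambda h\in(0,1)$. We assume that $r$ is bounded and Lipschitz, and that it is $C^2$ and concave in $a$ with $\|\nabla_a^2r\|\le\kappa$. Let $V^*$ be the optimal value with actions in $M$, and put

$$L=1+2\sup\|\nabla_sf\|,\qquad \alpha=\frac{\lambda}{2\lambda+2L}.$$

**Actor.** The actor is $\pi(s)=\sum_j\phi_j(s)\theta_j$ with $\theta_j\in M$. The features have *resolution* $\ell\le1$ if they are $C^2$, nonnegative, sum to one, and satisfy

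$$\operatorname{diam}\operatorname{supp}\phi_j\le\ell,\quad |\nabla\phi_j|\le \frac{C_\phi}{\ell},\quad \|\nabla^2\phi_j\|\le \frac{C_\phi}{\ell^2},\quad \int\phi_j\ge\frac{\ell^n}{C_\phi}.$$

Tensor-product cubic B-splines are an example. Only boundedly many supports can contain a given point, so $\|\nabla\pi\|\le C/\ell$ and $\|\nabla^2\pi\|\le C/\ell^2$.

**Window.** Fix a probability measure on $[-1,1]^m$ that dominates a positive multiple of Lebesgue measure there, such as a uniform or clipped Gaussian law. Fix also a smooth density supported in $(-1,1)^m$. Both are invariant under sign changes of coordinates. Let $p$ and $\chi$ be their rescalings to $[-c,c]^m$, where $0<c\le1$. As measures, $\chi\le Cp$ and $|\nabla\chi|\le Cp/c$.

The local softmax with $K$ candidates is

$$\mathcal S_\pi Q(s)=\mathbb E\,\frac{\sum_{i\le K}e^{\beta Q_i}Q_i}{\sum_{i\le K}e^{\beta Q_i}},\qquad Q_i=Q(s,\pi(s)+\xi_i),\quad \xi_i\overset{\rm iid}\sim p.$$

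For $K=\infty$, the sums become integrals against $p$. With uniform $p$, this is the windowed operator that SD2 is designed to estimate. Taking $\beta=0$ or $K=1$ gives target averaging, as in TD3. A *softmax action* is a candidate chosen with probability proportional to $e^{\beta Q_i}$.

We also define the window mean, deviation and gradient:

$$\bar Q(s,a)=\int Q(s,a+\xi)\,p(d\xi),$$
$$D(s)=\int\big|Q(s,\pi(s)+\xi)-\bar Q(s,\pi(s))\big|\,p(d\xi),$$
$$G(s)=-\int Q(s,\pi(s)+\xi)\nabla\chi(\xi)\,d\xi.$$

If $Q$ is smooth, $G$ is the $\chi$-average of $\nabla_aQ$. Since $\int\nabla\chi=0$, we always have $|G|\le CD/c$.

**Conventions.** All functions are Borel. A probability density is *$R$-regular* if its logarithm is $R$-Lipschitz. Constants $C$ may depend on the dimensions, $M$, $\lambda$, the model bounds, $C_\phi$, the two fixed window shapes, and the bounds specified in each theorem. They do not depend on $h,\ell,c,\beta,K,R$, the step sizes or the number of iterations.

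## 3 Analysis of the Local Softmax Operator

We begin with a lower bound on the surplus of softmax over the window mean. The proof is in Appendix A.1.

**Theorem 1.** *For bounded $Q$, $\beta>0$, $2\le K\le\infty$ and $0\le t\le1$,*

$$\mathcal S_\pi Q(s)\ge\bar Q(s,\pi(s))+\frac t2D(s)-\frac{t^2}{\beta}.$$

The next theorem compares the actor with an arbitrary action, which may lie far outside the window. The proof is in Appendix A.2.

**Theorem 2.** *Let $Q=hr+\gamma V\circ F+hz$, where $V$ is bounded and $|z|\le\zeta\le1$. Let $\pi$ have resolution $\ell$, with $h/\ell$ below a small constant. For every $a\in M$ and every $(1/\ell)$-regular density $\psi$,*

$$\int\psi\,\big[\bar Q(s,a)-\bar Q(s,\pi(s))-G\cdot(a-\pi)\big]\,ds\le\frac{Ch}{c\ell}\Big(\int\psi D+h\Big)+Ch\Big(\kappa c^2+\frac\zeta c\Big).$$

*The constant depends on $V$ only through a bound on $\|V\|_\infty$.*

**Remark.** The function $V$ may be discontinuous or fractal, and $Q(s,\cdot)$ may have many local maxima. The inequality holds because the outcome of a distant action at one state is the outcome of a local action at a nearby state. Integration over states lets us exchange the two.

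## 4 The Local Softmax Operator in Actor-Critic

### 4.1 A Single-Loop Softmax Actor-Critic

Start from any parameters $\theta^0_j\in M$ and any bounded $V_0$. Each iteration makes one backup and one projected actor step:

$$
\begin{aligned}
Q_k(s,a)&=hr(s,a)+\gamma V_k(F(s,a))+hz_k(s,a),\\
V_{k+1}&=(1-\tau)V_k+\tau\,\mathcal S_{\pi_k}Q_k,\\
\theta_j^{k+1}&=\Pi_M(\theta_j^k+\eta g_j^k),\qquad g_j^k=\frac{\int\rho_k\phi_jG_k}{\int\rho_k\phi_j}.
\end{aligned}\tag{1}
$$

Here $0<\tau\le1$ and $0<\eta\le c$. The critic errors $z_k$ are arbitrary subject to $|z_k|\le\zeta\le1$. The replay weights $\rho_k$ are positive, with uniformly Lipschitz logarithms.

Iteration (1) is an idealized SD2. Besides using exact expectations and local features, it normalizes each feature's step, averages the action gradient over the window, and omits importance weights at finite $K$.

The iteration defines executable policies. Let $\hat\pi_0$ be any policy. With probability $1-\tau$, the policy $\hat\pi_{k+1}$ follows $\hat\pi_k$. Otherwise it takes one softmax action for $(\pi_k,Q_k)$ and then follows $\hat\pi_k$. Write $J_k$ for the true return of $\hat\pi_k$.

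An *equilibrium* is a fixed point $(\theta,V)$ of (1) with bounded $V$, no critic error and a fixed replay weight. At an equilibrium, $V$ is the return of the stationary softmax policy.

### 4.2 Softmax Gives Global Near-Optimality

The following is our main result, proved in Appendix B.1.

**Theorem 3.** *In the setting of Section 2, run (1) with $\beta>0$ and $2\le K\le\infty$. Put*

$$\Delta=\frac1c\Big(\ell+\frac h\ell\Big)\Big(1+\frac1{\sqrt{\beta h}}\Big).$$

*For every initial state density $\nu$ of bounded variation and every $T\ge1$,*

$$\int\nu\Big(V^*-\frac1T\sum_{k<T}J_k\Big)\le C\Big(\kappa c^2+\frac\zeta c+\Delta^\alpha+\frac1{\min(\eta,\tau)\,hT}\Big).$$

*The critics track these returns:*

$$\frac1T\sum_{k<T}\|V_k-J_k\|_\infty\le\frac\zeta\lambda+\frac C{\tau hT}.$$

*Every equilibrium satisfies $\int\nu(V^*-V)\le C(\kappa c^2+\Delta^\alpha)$. Here $C$ also depends on $\|V_0\|_\infty$, the variation of $\nu$ and the Lipschitz bound for $\log\rho_k$.*

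For a fixed window and fixed step sizes, the number of iterations is linear in the horizon $1/(1-\gamma)$. When $\ell\ge\sqrt h$,

$$\Delta\le\frac2c\Big(\ell+\sqrt{\beta_c/\beta}\Big),\qquad \beta_c:=\frac{\ell^2}{h}.\tag{2}$$

**Remark.** The value-iteration bound in [4] has a term proportional to $1/(\beta(1-\gamma))$. In (2) with $\ell=\sqrt h$, the value of $\beta$ needed for a given accuracy is independent of the horizon.

Softmax actions lie in $M+[-c,c]^m$. Using the optimum over this larger set as the benchmark adds at most $Cc^{2\alpha}$ to the bound (Appendix B.1).

### 4.3 Spurious Optima Persist Below the Threshold

We now show that the scale $\beta_c$ cannot be lowered. The proof is in Appendix B.2.

**Theorem 4.** *Fix a window, take $\rho_k\equiv1$, and let $\zeta=0$. There are a model with $n=1$, $m=2$, $\kappa=0$ and constants $\varepsilon_0,C_\phi>0$ with the following property. Suppose that*

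$$\ell\le\varepsilon_0,\qquad \beta\ge0,\qquad (1+\beta)h\le\varepsilon_0\ell^2,\qquad 1\le K\le\infty.$$

*Then there are features of resolution $\ell$, depending on these parameters, for which (1) has an equilibrium with*

$$V(s)\le V^*(s)-\frac1{10\lambda}\quad\text{for every }s.$$

*This equilibrium is locally attracting in the supremum norm.*

Consider this model as $\ell\to0$ with $h/\ell^2\to0$.

- If $\beta/\beta_c\le\varepsilon_0/2$, some admissible actor remains trapped with constant loss.
- If $\beta/\beta_c\to\infty$ and $K\ge2$, the long-run average loss has an upper bound tending to zero, for all features with the same $C_\phi$ and all initializations.

The first case includes $\beta=0$ with any number of samples. Averaging more samples therefore cannot replace softmax, which agrees with the ablation in [4].

### 4.4 The Actor Must Share Parameters Across States

Theorem 3 also requires features wider than one step of motion. Appendix B.3 shows that its iteration bound needs such a condition.

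**Theorem 5.** *There are a one-dimensional model, an initial density $\nu$ and an initialization of (1), with exact critics, such that $\int\nu(V^*-J_k)\ge1/C$ for all $k\le1/\ell$. This holds for all small $h$ and all $\beta,K,c$. If the actor has a separate action for each state, updated by $G_k(s)$, the loss persists for every $k$.*

Thus making $hT$ large is insufficient when $\ell\ll h$, at any temperature.

## 5 Related Work

Asadi and Littman [5] exhibit multiple fixed points of the softmax backup. Song et al. [8] and Pan et al. [4] bound its error when all actions participate. Ahmed et al. [9] study the effect of entropy on policy landscapes empirically. Differentiating an action-smoothed critic, as we do, follows Nachum et al. [10]; see also Na and Lee [11].

Policy gradient is globally convergent for linear-quadratic and nearly linear-quadratic problems [12, 13]. Chen and Agazzi [14] show that nonlinear policy classes can introduce local optima even in the linear-quadratic case. General guarantees with function approximation, including single-timescale ones, rely on approximation-error, closure or gradient-domination conditions [15–18]. Theorem 3 replaces these by explicit conditions on the dynamics and the feature width.

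For nonlinear continuous-time control, Reisinger et al. [19] prove linear convergence under conditions such as a sufficiently convex running cost or a short horizon. The closest global result we know is due to Zhou and Lu [20]. It treats an unparameterized gradient flow, assumes uniformly elliptic noise, and assumes that the policy stays uniformly smooth. Hernandez et al. [21] allow finite actor steps and parameterization, with a score-regression error in their bound. These results do not compare softmax with averaging or identify a temperature threshold.

Our proof uses several established ideas:

- the regret bound for projected gradient [22], and its statewise use in MDPs [23];
- monotonicity of expected log-mean-exp in the sample size [24];
- non-stationary policies built from value iterates [25].

The absorption of errors by a bonus is similar in spirit to [26]. Here the softmax supplies the bonus itself.

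## 6 Conclusion

For control-affine systems with small time steps, action-concave rewards and local actors, a local softmax backup yields a global guarantee that target averaging lacks. When $\sqrt h\ll\ell\ll1$, the transition occurs at $\beta\asymp\ell^2/h$.

The guarantee concerns optimization and does not bound sample complexity. It applies to the average of the softmax policies and to equilibria, rather than to the last deterministic actor. Its constants can be large, its exponent can be small, and the number of local features grows exponentially with the state dimension. Whether deep actors satisfy a similar bound remains open, as does whether the traps of Theorem 4 occur for uniform B-splines.

## A Proofs in Section 3

### A.1 Proof of Theorem 1

Let $P$ be the vector of softmax weights. Then

$$\sum_iP_iQ_i=\frac1\beta\log\Big(\frac1K\sum_ie^{\beta Q_i}\Big)+\frac1\beta\mathrm{KL}(P\,\|\,\mathrm{uniform}).$$

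Drop the last term and write the mean of exponentials as an average of pairwise means. Concavity of the logarithm gives

$$\mathcal S_\pi Q\ge\frac1\beta\,\mathbb E\log\frac{e^{\beta Q_1}+e^{\beta Q_2}}2.$$

The same argument with integrals covers $K=\infty$.

Apply the Gibbs variational inequality with weight $(1+t)/2$ on the larger of $Q_1,Q_2$. The divergence of these weights from uniform is at most their chi-square divergence, which is $t^2$. Hence

$$\mathcal S_\pi Q\ge\bar Q(s,\pi(s))+\frac t2\,\mathbb E|Q_1-Q_2|-\frac{t^2}\beta.$$

Jensen's inequality gives $\mathbb E|Q_1-Q_2|\ge D(s)$. $\square$

### A.2 Proof of Theorem 2

Put $X_\xi(s)=F(s,\pi(s)+\xi)$, and define

$$V_p(s)=\int V(X_\xi(s))\,p(d\xi),\qquad D_V(s)=\int|V(X_\xi(s))-V_p(s)|\,p(d\xi).$$

We first show that the center of a window can be moved at small cost.

**Lemma 1.** *Let $\mu:\mathbb R^n\to M$ satisfy the same derivative bounds as $\pi$. Let $\omega$ be locally Lipschitz with $|\omega|\le C\psi$ and $|\nabla\omega|\le C\psi/\ell$. Let $\sigma$ be a signed measure of total mass zero with $|\sigma|\le Ap$. Set*

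$$I(\mu)=\iint\omega(s)V(F(s,\mu(s)+\xi))\,\sigma(d\xi)\,ds.$$

*Then $|I(\mu)-I(\pi)|\le CA\,(h/\ell)\big(\int\psi D_V+h\|V\|_\infty\big)$.*

*Proof.* Let $Y_\xi(s)=F(s,\mu(s)+\xi)$. Both $X_\xi$ and $Y_\xi$ move points by $O(h)$. Their Jacobians are $I+O(h/\ell)$ and their second derivatives are $O(h/\ell^2)$. For small $h/\ell$ they are therefore $C^2$ diffeomorphisms, and $\Theta_\xi=Y_\xi^{-1}\circ X_\xi$ satisfies

$$|\Theta_\xi(s)-s|\le Ch,\qquad\|\nabla\Theta_\xi-I\|\le Ch/\ell.$$

Differentiating $Y_\xi\circ\Theta_\xi=X_\xi$ in $\xi_i$ gives

$$\partial_{\xi_i}\Theta_\xi=h\,[\nabla Y_\xi(\Theta_\xi)]^{-1}v_i,$$

where

$$v_i=\partial_{a_i}f(s,\pi(s)+\xi)-\partial_{a_i}f(\Theta_\xi,\mu(\Theta_\xi)+\xi).$$

By the control-affine form, $v_i$ equals $B_i(s)-B_i(\Theta_\xi)$ plus $h$ times a difference of two values of $\partial_{a_i}e$. Thus $|v_i|\le Ch$ and $\|\nabla v_i\|\le Ch/\ell$. The state derivative of the inverse matrix is $O(h/\ell^2)$. Since $h\le\ell$, we obtain

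$$|\partial_{\xi_i}\Theta_\xi|\le Ch^2,\qquad\|\nabla\partial_{\xi_i}\Theta_\xi\|\le Ch^2/\ell.$$

Set $\omega_\xi=(\omega\circ\Theta_\xi)\det\nabla\Theta_\xi$. The density $\psi$ changes by a bounded factor over distance $Ch$, so these estimates give

$$|\omega_\xi-\omega|\le C(h/\ell)\psi,\qquad|\omega_\xi-\omega_0|\le C(h^2/\ell)\psi.\tag{3}$$

Change variables by $\Theta_\xi$ in $I(\mu)$. Because $\sigma$ has mass zero,

$$I(\mu)-I(\pi)=\iint(\omega_\xi-\omega)(V\circ X_\xi-V_p)\,d\sigma\,ds+\iint(\omega_\xi-\omega_0)V_p\,d\sigma\,ds.$$

Now apply (3) and $|\sigma|\le Ap$. $\square$

The left side of Theorem 2 is linear in $Q$, so we treat the three summands of $Q$ separately.

*Continuation value.* Let $U(s,u)=\int V(F(s,u+\xi))\chi(\xi)\,d\xi$. This function is smooth in $u$, with

$$\nabla_uU(s,u)=-\int V(F(s,u+\xi))\nabla\chi(\xi)\,d\xi.$$

Put $\mu_y=\pi+y(a-\pi)$. The bracket in Theorem 2, evaluated for $V\circ F$, equals

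$$\int_0^1[\nabla_uU(s,\mu_y)-\nabla_uU(s,\pi)]\cdot(a-\pi)\,dy+\int[V(F(s,a+\xi))-V(X_\xi(s))]\,(p-\chi)(d\xi).$$

Apply Lemma 1 to the first term with $\omega=\psi\,(a-\pi)_i$ and $\sigma=-\partial_i\chi$. Apply it to the second with $\omega=\psi$ and $\sigma=p-\chi$. The total is at most $\frac{Ch}{c\ell}(\int\psi D_V+h)$. Moreover, $\gamma D_V\le D+Ch$, since $r$ and $z$ are bounded.

*Reward.* The $\chi$-average of $r$ is concave in the action and so satisfies the tangent inequality. Both $p$ and $\chi$ are centered, so the two averages of $r$ differ by at most $C\kappa c^2$. The contribution is at most $Ch\kappa c^2$.

*Critic error.* Since $\int|\nabla\chi|\le C/c$, the contribution is at most $Ch\zeta/c$. $\square$

## B Proofs in Section 4

### B.1 Proof of Theorem 3

**Step 1: critics and returns.** Softmax is a weighted average, so

$$\|V_k\|_\infty\le\max\{\|V_0\|_\infty,(\|r\|_\infty+1)/\lambda\}.$$

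The recursions for $V_{k+1}$ and $J_{k+1}$ use the same action distribution. Subtracting them gives

$$\|V_{k+1}-J_{k+1}\|_\infty\le(1-\tau\lambda h)\|V_k-J_k\|_\infty+\tau h\zeta.$$

Summation proves the tracking bound. It remains to prove the first bound with $W=T^{-1}\sum_{k<T}V_k$ in place of the average return.

All values are bounded, so we may assume that $\Delta$ is below a small constant. Then $h/\ell\le\Delta$ is small too. In Steps 2 and 3, fix $a\in M$ and an $R$-regular density $\psi$, where $1\le R\le1/\ell$.

**Step 2: actor regret.** We first show that

$$|g_j^k|\le Ch/(c\ell).\tag{4}$$

The reward and the critic error contribute $O(h/c)$. For the continuation value, let $\omega=\rho_k\phi_j/\int\rho_k\phi_j$. This density has support of diameter at most $\ell$, with $\omega\le C\ell^{-n}$ and $|\nabla\omega|\le C\ell^{-n-1}$.

Its image under $X_\xi$ differs from it by at most $C(h/\ell)\ell^{-n}$, on a set of volume at most $C\ell^n$. Therefore

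$$\int\omega\,V_k\circ X_\xi=\int\omega V_k+O(h/\ell).$$

Integrating against $\nabla\chi$ proves (4).

Projection onto $M$ is non-expansive. Expanding $|\theta_j^k+\eta g_j^k-a|^2$ and summing over $k$ gives

$$\sum_{k<T}g_j^k\cdot(a-\theta_j^k)\le\frac{(\operatorname{diam}M)^2}{2\eta}+\frac\eta2\sum_{k<T}|g_j^k|^2\le\frac C\eta+\frac{Ch}\ell\sum_{k<T}|g_j^k|,\tag{5}$$

where we used (4) and $\eta\le c$.

Let $\psi_j=\int\psi\phi_j$, so that $\sum_j\psi_j=1$. On the support of $\phi_j$, the ratio $\psi/\rho_k$ varies by a factor of at most $e^{CR\ell}$. The number $\psi_j/\int\rho_k\phi_j$ is a weighted average of that ratio. It follows that

$$\Big|\int\psi\phi_jG_k-\psi_jg_j^k\Big|\le CR\ell\int\psi\phi_j|G_k|,\qquad\sum_j\psi_j|g_j^k|\le C\int\psi|G_k|.$$

Multiply (5) by $\psi_j$ and sum over $j$. Using $a-\pi_k=\sum_j\phi_j(a-\theta_j^k)$ and $|G_k|\le CD_k/c$, we get

$$\sum_{k<T}\int\psi\,G_k\cdot(a-\pi_k)\le\frac C\eta+\frac Cc\Big(R\ell+\frac h\ell\Big)\sum_{k<T}\int\psi D_k.\tag{6}$$

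**Step 3: the softmax surplus cancels the errors.** Theorems 1 and 2 give, for $0\le t\le1$,

$$
\begin{aligned}
\int\psi\,\mathcal S_{\pi_k}Q_k\ge{}&\int\psi\,\bar Q_k(s,a)-\int\psi\,G_k\cdot(a-\pi_k)+\Big(\frac t2-\frac{Ch}{c\ell}\Big)\int\psi D_k\\
&-\frac{t^2}\beta-Ch\Big(\frac h{c\ell}+\kappa c^2+\frac\zeta c\Big).
\end{aligned}
$$

Choose $t=C_1(R\ell+h/\ell)/c$ with $C_1$ large. Step 4 will ensure that $t\le1$. After summing over $k$ and applying (6), the coefficient of $\sum_k\int\psi D_k$ is nonnegative, so we may discard that term.

By (1), the average of $\mathcal S_{\pi_k}Q_k$ over $k<T$ is $W+(V_T-V_0)/(\tau T)$. Also, $\int r(s,a+\xi)\,dp\ge r(s,a)-C\kappa c^2$. Therefore

$$\int\psi W\ge\int\psi\Big[hr(s,a)+\gamma\int W(F(s,a+\xi))\,p(d\xi)\Big]-hE,\tag{7}$$

where

$$E=C\Big(\kappa c^2+\frac\zeta c+\frac h{c\ell}+\frac{t^2}{\beta h}+\frac1{\min(\eta,\tau)hT}\Big).$$

Inequality (7) holds for every $a\in M$ and every $R$-regular $\psi$, with the same $W$.

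**Step 4: comparison with any trajectory.** Set

$$\varepsilon=\Delta^\alpha,\qquad\delta=\varepsilon^{1+L/\lambda},\qquad H=\Big\lceil\frac{\log(1/\varepsilon)}{\lambda h}\Big\rceil.$$

Then $\gamma^H\le\varepsilon$, $e^{LHh}\le C\varepsilon^{-L/\lambda}$ and $\sqrt h\le\Delta=\delta^2\le\delta$.

Fix a trajectory $x_{i+1}=F(x_i,a_i)$ with $a_i\in M$. Let $k_\delta$ be the probability density proportional to $e^{-|s|/\delta}$. Draw $s_0$ from $k_\delta(\cdot-x_0)$ and set $s_{i+1}=F(s_i,a_i+\xi_i)$, with independent $\xi_i\sim p$.

Write $L_f=(L-1)/2$. For a fixed action, the inverse of $F(\cdot,a)$ has Lipschitz constant at most $(1-hL_f)^{-1}\le e^{2L_fh}$, and $\log\det\nabla_sF$ is $Ch$-Lipschitz. Mixtures preserve $R$-regularity. Hence the density of $s_i$ is $R_i$-regular, where

$$R_0=1/\delta,\qquad R_{i+1}\le e^{2L_fh}(R_i+Ch).$$

For $i\le H$ this gives $R_i\le R:=C_2\varepsilon^{-1-2L/\lambda}$.

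For this choice, $R\Delta=C_2\varepsilon$. Thus $R\ell\le1$ for small $\Delta$, and

$$t\big(1+(\beta h)^{-1/2}\big)\le C\varepsilon.$$

In particular, $t\le1$ and $t^2/(\beta h)\le C\varepsilon^2$. So (7) applies to the law of each $s_i$ with $i\le H$.

Let $d_i=s_i-x_i$. Since $p$ is centered, the conditional mean of $d_{i+1}$ has norm at most $(1+hL_f)|d_i|+Ch^2$. Its conditional variance is at most $Ch^2$. Consequently,

$$\mathbb E|d_{i+1}|^2\le e^{Lh}\,\mathbb E|d_i|^2+Ch^2.$$

It follows that $\mathbb E|d_i|\le Ce^{Lih}(\delta+\sqrt h)\le C\varepsilon$ for $i\le H$.

Apply (7) successively with the actions $a_0,\dots,a_{H-1}$. Since $r$ is bounded and Lipschitz and $\gamma^H\le\varepsilon$,

$$(k_\delta*W)(x_0)\ge\sum_{i\ge0}\gamma^ih\,r(x_i,a_i)-C(E+\varepsilon).$$

Take the supremum over action sequences and integrate against $\nu$. Bounded variation gives $\|k_\delta*\nu-\nu\|_1\le C\delta$, so

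$$\int\nu(V^*-W)\le C(E+\varepsilon).$$

Since $h/(c\ell)\le\Delta\le\varepsilon$, this proves the first bound. At an equilibrium, $W=V$ and $\|V\|_\infty\le\|r\|_\infty/\lambda$. Letting $T\to\infty$ proves the last claim. $\square$

For the remark after Theorem 3, replace each action in $M+[-c,c]^m$ by a nearest action in $M$. The two trajectories differ by at most $Cce^{Lih}$ at step $i$. Truncating as above with $\varepsilon=c^{2\alpha}$ bounds the difference in return by $Cc^{2\alpha}$.

### B.2 Proof of Theorem 4

We construct an actor that holds the state still while collecting too little reward. Its critic oscillates, and we place the features so that each sees a gradient confirming its current parameter.

**Step 1: the model and the actor.** Let $M$ be the triangle with vertices $v_\pm=(\pm1,0)$ and $v_0=(0,1)$. Set

$$\lambda=10^{-4},\quad u(x)=-\tfrac12\sin x,\quad f(x,a)=a_1-u(x),\quad r(x,a)=6\lambda\cos x+a_2.$$

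The action $(u(x),1/2)$ belongs to $M$ and holds the state fixed. Hence

$$V^*(x)\ge6\cos x+\frac1{2\lambda}.\tag{8}$$

Let $N=\lceil12/\ell\rceil$. Then $(1+\beta)hN^2\le169\varepsilon_0$ and $1/N\le\varepsilon_0$. Constants below are independent of $\varepsilon_0$, which we take sufficiently small. Define

$$w=\frac{2+\cos Nx}8,\qquad q_0=w,\qquad q_\pm=\frac{1-w\pm u}2.$$

Each $q_i$ is at least $1/16$, and the three sum to one. The actor will be $\pi=\sum_iq_iv_i=(u,w)$.

**Step 2: its critic.** Write $S[\cdot]$ for the softmax of a function of $\xi$. The backup for $\pi$ is

$$\mathcal TV(x)=h(6\lambda\cos x+w(x))+S[h\xi_2+\gamma V(x+h\xi_1)].$$

Suppose $Z$ and $Z'$ have oscillation at most $o$, with $\beta o\le1$. Along the segment joining them, the partial derivatives of the sample softmax are

$$P_i\Big(1+\beta\big(Z_i-\textstyle\sum_jP_jZ_j\big)\Big).$$

They are nonnegative, sum to one, and equal $(1+O(\beta o))/K$. For $K=\infty$, the derivative is likewise a probability measure with density $1+O(\beta o)$ relative to $p$. Therefore

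$$|SZ-SZ'|\le\|Z-Z'\|_\infty,\qquad\Big|SZ-SZ'-\int(Z-Z')\,dp\Big|\le C\beta o\,\|Z-Z'\|_\infty.\tag{9}$$

If $V$ is $(2N/\lambda)$-Lipschitz, the oscillation inside the backup is $o\le ChN$, so $\beta o\le1/2$. By (9), $\mathcal T$ contracts distances between such functions by the factor $\gamma$.

The operator also preserves the class of even, $2\pi$-periodic, $(N/\lambda)$-Lipschitz functions, because $hN+\gamma N/\lambda=N/\lambda$. Let $V$ be its fixed point in this class. Let $V^\circ$ be the corresponding fixed point with the term $6\lambda\cos x$ removed. Then $V^\circ$ is even and $(2\pi/N)$-periodic.

By (9) and the symmetry of $p$:

- the residual of $w/\lambda$ in the equation for $V^\circ$ is $O((1+\beta)h^2N^2)$;
- the residual of $V^\circ+6\cos x$ in the equation for $V$ is $O(h^2+\beta h^2N)$.

For the second estimate, note that $\cos(x+h\xi_1)-\cos x$ has size $O(h)$ and mean $O(h^2)$. Dividing the residuals by $1-\gamma$ gives

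$$\|V^\circ-w/\lambda\|_\infty\le C\varepsilon_0,\qquad\|V-V^\circ-6\cos x\|_\infty\le C\varepsilon_0/N.\tag{10}$$

Since $w\le3/8$, (8) and (10) imply $V\le V^*-1/(10\lambda)$.

**Step 3: the gradient.** We have $G=h(Y',1)$, where

$$Y(x)=\gamma\int V(x+h\xi_1)\chi(\xi)\,d\xi.$$

The function $Y$ is smooth, even and $2\pi$-periodic, with $|Y'|\le N/\lambda$. By (10),

$$Y=w/\lambda+6\cos x+y_1+y_2,$$

where $y_1$ is even and $(2\pi/N)$-periodic, $\|y_1\|_\infty\le C\varepsilon_0$, and $\|y_2\|_\infty\le C\varepsilon_0/N$.

Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]$, and put $A_i=\langle q_iY'\rangle/\langle q_i\rangle$. Parity gives $A_0=0$. Parity and integration by parts give $\langle q_\pm Y'\rangle=\pm\frac14\langle Y\cos x\rangle$. Since $\langle q_\pm\rangle=3/8$,

$$A_\pm=\pm\big(2+O(\varepsilon_0)\big).$$

Thus $v_i$ is the unique maximizer over $M$ of $a\mapsto(A_i,1)\cdot a$.

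We claim that $q_i(Y'-A_i)$ has a primitive $H_i$ that exceeds $20$ at every maximum of $w$ and is below $-20$ at every minimum. All its primitives are $2\pi$-periodic, so it suffices to estimate the following four contributions for $x\in[0,2\pi]$.

1. Let $\tilde q_i\ge1/16$ be obtained from $q_i$ by replacing $w$ with $(w+1/4)/2$. Integration by parts gives
$$\lambda^{-1}\int_0^xq_iw'=\text{const}+\lambda^{-1}(w-\tfrac14)\tilde q_i+O(1/N).$$
The middle term exceeds $78$ at maxima of $w$ and is below $-78$ at minima.

2. The integral $\int_0^xq_i(-6\sin s-A_i)\,ds$ has absolute value at most $2\pi\cdot8.1<51$.

3. We have $\int_0^xq_iy_1'=O(\varepsilon_0)$. The part of $q_i$ not involving $u$ is even and $(2\pi/N)$-periodic, so its product with $y_1'$ integrates to zero over every full period. Integration by parts bounds both the remaining partial period and the term involving $u$.

4. Integration by parts gives $\int_0^xq_iy_2'=O(N\|y_2\|_\infty)=O(\varepsilon_0)$.

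Subtracting the constant in the first contribution proves the claim.

**Step 4: the features.** Since $|H_i'|\le CN$, we can choose an even smooth mollifier $\vartheta$ of radius $\varepsilon_1/N$, with $\varepsilon_1\le1$ fixed, such that $\|\vartheta*H_i-H_i\|_\infty\le10$.

Choose one zero $x_{ij}$ of $\vartheta*H_i$ between each minimum of $w$ and the following maximum. Successive chosen zeros are between $\pi/N$ and $3\pi/N$ apart. Define

$$\phi_{ij}=q_i\cdot\big(\vartheta*\mathbf 1_{[x_{ij},x_{i,j+1}]}\big),\qquad\theta_{ij}=v_i.$$

These features are nonnegative and sum to one. Each has support of length at most $12/N\le\ell$ and integral at least $\pi/(16N)$. Their first two derivatives are $O(N)$ and $O(N^2)$. They therefore have resolution $\ell$ with a fixed $C_\phi$, and they represent the actor $(u,w)$.

By the choice of endpoints,

$$\int\phi_{ij}(Y'-A_i)=(\vartheta*H_i)(x_{i,j+1})-(\vartheta*H_i)(x_{ij})=0.$$

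Hence $g_{ij}=h(A_i,1)$, which lies in the interior of the normal cone to $M$ at $v_i$. So $(\theta,V)$ is an equilibrium.

**Step 5: attraction.** Since $V$ is Lipschitz, the update is continuous at this equilibrium in the supremum norm. The projection $\Pi_M$ equals $v_i$ on a neighborhood of $v_i+\eta h(A_i,1)$. After a sufficiently small perturbation, the actor therefore returns exactly to $\theta$ in one step, while the critic remains close to $V$.

In a small ball around $V$ we still have $\beta o\le1$. By (9), subsequent critic updates contract by the factor $1-\tau\lambda h$, and the actor stays fixed. $\square$

### B.3 Proof of Theorem 5

Take $M=[-1,1]$, $f(x,a)=a$, $r(x)=\min\{1,\max\{x,0\}\}$ and $\lambda=1$. Let $\nu$ be uniform on $[-2,-1]$. Always moving right shows that $V^*\ge1/C$ on this interval. Initialize with $V_0=0$, $\theta_j^0=-1$ and $\hat\pi_0\equiv-1$.

We claim that $V_k=J_k=0$ on $(-\infty,-k\ell]$, and that $\theta_j^k=-1$ for every feature whose support meets this half-line. This holds at $k=0$.

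Suppose it holds at $k$. From any state in that half-line, every action in the window is nonpositive, so the next state remains there. Hence $V_{k+1}$, $J_{k+1}$ and $G_k$ vanish on it. A feature meeting $(-\infty,-(k+1)\ell]$ is supported inside $(-\infty,-k\ell]$, so its parameter does not change. This proves the claim.

It follows that $J_k=0$ on $[-2,-1]$ whenever $k\le1/\ell$. With a separate action for each state, the same induction applies to the fixed half-line $(-\infty,0]$. $\square$
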